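# THE GEOMETRY OF OVERLAPPING MODES: SEPARATION-FREE ESTIMATION OF SEMANTIC DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bot detector CDetect fits a mixture of $K$ von Mises–Fisher distributions to $N$ word directions in $\mathbb R^d$ and reports the diversity score $D=\sum_k\pi_k/\kappa_k$. Its guarantee requires a locally strongly convex fit, which is lost when components merge or vanish. We ask how many components the score can tolerate without this requirement, and show that the answer is the dimension. For $d\ge3$ and concentrations in a fixed compact range, **the score can be estimated uniformly at rate $N^{-1/2}$ if and only if $K\le d$**. Beyond this threshold, the minimax rate is $N^{-\gamma}$ with $1/(16r)\le\gamma\le1/(2r-1)$, where $r=\lceil K/d\rceil$. The exponent therefore has order $d/K$, although the mixing measure cannot be estimated faster than $N^{-1/(4K-2)}$ in any dimension. The maximum likelihood plug-in attains the minimax rate for every $K$ and $d$. The main tool is a new moment comparison inequality that finds one direction in which two discrete measures are unusually close. It also gives the order of the minimax exponent for the average variance of a spherical Gaussian mixture with many more components than dimensions.

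## 1 INTRODUCTION

Mixtures of von Mises–Fisher distributions (movMF) are a standard model for normalized text representations (Banerjee et al., 2005). CDetect (Anonymous, 2027) uses them in an unusual way. After fitting a mixture to the vocabulary of an account, it keeps only one number, the mixture-weighted inverse concentration.

The analysis of CDetect bounds the error of this number by the error of all the fitted parameters. It therefore assumes that the weights stay away from zero and that the population risk is locally strongly convex. These assumptions fail for an account with fewer than $K$ semantic modes, and their constants deteriorate when two modes overlap.

Existing mixture theory offers two approaches to such cases. The first estimates the mixing measure without separation (Heinrich & Kahn, 2018; Wu & Yang, 2020). Its worst-case exponent is $1/(4K-2)$, and its general results require a linear independence condition that the vMF kernel violates. The second reads a summary directly from moments. For spherical Gaussian mixtures with $K\le d$, the average variance is the smallest eigenvalue of the covariance matrix (Hsu & Kakade, 2013). That identity does not give the vMF score, and it fails for $K>d$.

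We start from the following observation. *Two mixtures can have nearly equal densities and different scores only if their difference imitates a Laplacian, and this uses up components in every coordinate direction.* A small multiple of $d$ components can therefore buy only a bounded order of cancellation. Our contributions are the following.

- We find the exact threshold for the parametric rate. The score is a Lipschitz function of the density if and only if $K\le d$. At $K=d+1$, no estimator converges uniformly faster than $N^{-1/3}$.
- We determine the minimax exponent within a factor of eight for all $K>d$, and prove that maximum likelihood attains the minimax rate.
- We prove a moment comparison inequality whose exponent improves linearly with the dimension.
- We derive a bound for finite user histories without local regularity, and extend the estimation of the average Gaussian variance beyond $K\le d$.

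## 2 RELATED WORK

**Directional mixtures** were developed for text by Banerjee et al. (2005). Ng (2020) proves consistency of a penalized maximum likelihood estimator, and Jabbar et al. (2026) study unbiased estimation for a single concentration. Anonymous (2027) bounds the sampling error of the score by order $\sqrt{Kd\log N/N}$ under local regularity. That result allows a misspecified model. We assume a correct model and remove local regularity.

**Rates for mixing measures** usually rest on strong identifiability, meaning linear independence of the kernel and its parameter derivatives (Chen, 1995; Heinrich & Kahn, 2018; Le et al., 2026). Ho & Nguyen (2016) show that a differential equation satisfied by the kernel can slow these rates. Gaussian mixtures have been analyzed through moment comparison (Wu & Yang, 2020; Doss et al., 2023) and through the geometry of separation (Nguyen et al., 2026). The moment comparisons control every one-dimensional projection, with an exponent of order $1/K$. We control one well-chosen projection, with an exponent of order $d/K$. We know of no earlier threshold or matching-order exponent for the score.

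**Algebraic and analytic tools** enter at several points. For $K\le d$ we adapt the idea of Hsu & Kakade (2013) of looking orthogonally to the components. Complex null directions go back at least to Calderón (1980). Proposition 1 was suggested by Kneser's theorem for products of codes (Mirandola & Zémor, 2015), which concerns exact linear relations. Its proof uses pivoted orthogonalization (Businger & Golub, 1965) and a displacement identity familiar from Cauchy-like matrices (Gohberg et al., 1995). The passage from a modulus of continuity to a minimax rate follows Donoho & Liu (1991).

## 3 METHOD

### 3.1 Problem Setup

Equip $\mathbb S=\mathbb S^{d-1}$ with the uniform probability measure $dx$. Write a component with direction $\mu$ and concentration $\kappa$ as $\theta=\kappa\mu$, and put $Z(\theta)=\int_{\mathbb S}e^{\theta\cdot x}dx$. A mixing measure $G=\sum_k\pi_k\delta_{\theta_k}$ has density and score

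$$
q_G(x)=\int\frac{e^{\theta\cdot x}}{Z(\theta)}\,dG(\theta),\qquad D(G)=\int\frac{dG(\theta)}{|\theta|}.
$$

Fix $0<\kappa_0<\kappa_1<\infty$. Let $\mathcal G_K$ be the set of probability measures with at most $K$ atoms, all in the shell $\kappa_0\le|\theta|\le\kappa_1$. Atoms may be arbitrarily close and weights arbitrarily small. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on $d,K,\kappa_0,\kappa_1$ and on the order of any derivative involved.

### 3.2 Exponential-Sum Representation

For $G,G'\in\mathcal G_K$, define

$$
\nu=\frac{G-G'}{Z},\qquad F(\zeta)=\int e^{\theta\cdot\zeta}\,d\nu(\theta),\qquad\zeta\in\mathbb C^d, \tag{1}
$$

where the dot product is bilinear. The signed measure $\nu$ has at most $2K$ atoms, and $F=q_G-q_{G'}$ on $\mathbb S$.

The data reveal $F$ only on the sphere. There the kernel satisfies the Helmholtz equation

$$
(\nabla_\theta^2-1)\,e^{\theta\cdot x}=0,\qquad x\in\mathbb S, \tag{2}
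$$

where $\nabla^2$ is the Laplacian. This is why strong identifiability fails. To control the score, we must pass from $F$ on the sphere to its derivatives across the sphere.

### 3.3 Score Estimate and Modulus of Continuity

Given directions $x_1,\dots,x_N$, we use the plug-in estimate

$$
\widehat G\in\arg\max_{G\in\mathcal G_K}\sum_{i=1}^N\log q_G(x_i),\qquad\widehat D=D(\widehat G). \tag{3}
$$

Its accuracy is governed by the modulus

$$
\omega(\varepsilon)=\sup\big\{|D(G)-D(G')|:\ G,G'\in\mathcal G_K,\ \|q_G-q_{G'}\|_2\le\varepsilon\big\}.
$$

By Lemma 1 in Appendix A, the $L^2$ distance here is equivalent to total variation.

## 4 THEORETICAL ANALYSIS

We first compare discrete measures, then bound the modulus, and finally obtain the minimax rate. All proofs are in Appendix B.

**Assumption 1 (Mixture model).** *The dimension satisfies $d\ge3$, and each word direction has density $q_G$ for some $G\in\mathcal G_K$.*

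**Assumption 2 (Independent directions).** *The $N$ directions are independent and observed without error.*

Section 5.2 relaxes Assumption 2. Our first result needs neither assumption. Its monomials $z^\alpha$ involve no complex conjugates.

**Proposition 1 (Moment comparison in one direction).** *Let $z_1,\dots,z_n\in\mathbb C^m$ and $c_1,\dots,c_n\in\mathbb C$ satisfy $|z_i|,|c_i|\le b$. Let $0<\varepsilon\le1$, and suppose that*

$$
\Big|\sum_ic_iz_i^\alpha\Big|\le b\varepsilon\qquad\text{for all }|\alpha|\le n-1.
$$

*For every integer $t\ge n/(m+1)$, there is a complex linear form $\ell$ of norm one such that*

$$
\Big|\sum_ic_i\,\chi(\ell(z_i))\Big|\le C(n,m,b)\,\varepsilon^{1/(2t)}
$$

*for every function $\chi$ that is bounded by $1$ and $1$-Lipschitz on the disc of radius $b$.*

Proposition 1 allows an exponent of order $m/n$ when $n\ge m$. A bound valid for all $\ell$ cannot have an exponent above $1/(n-1)$, as finite differences along a line show. The gain comes from choosing the direction.

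**Theorem 1 (Stability of the diversity score).** *Let $d\ge3$ and $r=\lceil K/d\rceil$. There is a rational number $\beta=\beta(d,K,\kappa_0,\kappa_1)$ such that $\omega(\varepsilon)\asymp\varepsilon^\beta$ for $0<\varepsilon\le1$. Moreover,*

$$
\beta=1\quad\text{if }K\le d,\qquad\qquad\frac1{8r}\le\beta\le\frac2{2r-1}\quad\text{if }K>d.
$$

Theorem 1 shows that the difficulty is set by the number of components per dimension. The proof applies to other averages too. The upper bounds on $\omega$ hold for $\int\phi\,dG$ with any smooth $\phi$, and the lower bound for $K>d$ holds whenever $(\nabla^2-1)(Z\phi)$ is not identically zero in the shell.

**Theorem 2 (Minimax rate without separation).** *Under Assumptions 1–2,*

$$
\inf_{\widetilde D}\sup_{G\in\mathcal G_K}\mathbb E|\widetilde D-D(G)|\ \asymp\ \sup_{G\in\mathcal G_K}\mathbb E|\widehat D-D(G)|\ \asymp\ N^{-\beta/2},
$$

*where the infimum is over all estimators. In particular, the rate is $N^{-1/2}$ if and only if $K\le d$.*

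For $K\le d$, redundant or overlapping components therefore cost nothing in the rate for the score. For $K>d$, the slowdown affects every method.

## 5 CONSEQUENCES

### 5.1 Comparison with Parameter Estimation

Table 1 compares the score with the mixing measure. The first row is the standard lower bound, which we verify for this kernel in Appendix B.3.

Table 1: Bounds on the minimax exponent $\gamma$ in the rate $N^{-\gamma}$.

| Target | Range | Exponent |
|---|---|---|
| Mixing measure in Wasserstein distance $W_1$ | all $K,d$ | $\gamma\le1/(4K-2)$ |
| Diversity score | $K\le d$ | $\gamma=1/2$ |
| Diversity score | $K>d$ | $1/(16r)\le\gamma\le1/(2r-1)$ |

For example, take $K=2d$ with $d$ large. The exponent for the mixing measure is close to zero, while the exponent for the score lies between $1/32$ and $1/3$.

### 5.2 Finite User Histories

We next use the sampling model of CDetect. Word $w$ has a mean vector $m_w$ with $|m_w|\ge a_0>0$ and direction $\rho_w=m_w/|m_w|$. Given the word, its $n_w$ occurrences are independent unit vectors with mean $m_w$. We observe their normalized average $\tilde x_w$, defined arbitrarily if the average is zero. The counts $n_w$ are fixed and have harmonic mean $n_{\rm eff}$. The directions $\rho_w$ have a dependency graph of maximum degree $\Delta$.

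**Corollary 1 (Histories without local regularity).** *If the $\rho_w$ satisfy Assumption 1, the estimate (3) computed from the $\tilde x_w$ satisfies*

$$
\mathbb E|\widehat D-D(G)|\le C\left(\sqrt{\frac{\Delta+1}{N}}+\frac1{a_0\sqrt{n_{\rm eff}}}\right)^{\beta}.
$$

CDetect uses $K=2$ with high-dimensional embeddings, so $\beta=1$ in its setting.

### 5.3 Spherical Gaussian Mixtures

Consider $N$ independent samples from $\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\tau_kI_d)$, with $|\mu_k|\le1$ and $\tau_k\in[1,2]$. The analogue of the score is $V=\sum_k\pi_k\tau_k$.

**Corollary 2 (Average variance with many components).** *Let $d\ge2$, $K\ge d+2$, $r=\lceil K/d\rceil$ and $r'=\lceil K/(d+1)\rceil$. The minimax mean absolute error for $V$ lies between $cN^{-1/(2r'-1)}$ and $CN^{-1/(16r)}$.*

Thus the exponent again has order $d/K$, in a range where the smallest-eigenvalue identity is unavailable.

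## 6 CONCLUSION

The movMF diversity score remains estimable at the parametric rate through all collisions of components exactly when $K\le d$. Past that threshold, its minimax exponent has order $d/K$. We have not determined the exact exponent for $K>d$. Our multiplicative constants are not explicit and depend on $d$ and $K$. The upper bounds concern a global likelihood maximizer, which EM need not find, and we report no experiments.

## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been independently reviewed.

## A AUXILIARY RESULTS

Both lemmas below are versions of known facts. The first is a Bernstein inequality for analytic families (cf. Roytwarf & Yomdin, 1997), and the second follows from interpolation of the kind studied by Kergin (1980). We include short proofs.

**Lemma 1 (Equivalence of norms).** *Let $X$ be a sphere or an open ball, and let $\mathcal P$ be an open subset of a Euclidean space. Let $g(x,p)$ be real analytic on $X\times\mathcal P$. For compact sets $X_0\subset X$ and $\mathcal P_0\subset\mathcal P$ and every $M$, there is a constant $C$ such that*

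$$
\|g(\cdot,p)\|_{C^M(X_0)}\le C\|g(\cdot,p)\|_{L^1(X)}\qquad\text{for all }p\in\mathcal P_0.
$$

*Proof.* By compactness it suffices to work near one point $(x_0,p_0)$. Take analytic coordinates with $x_0=0$, and write $g=\sum_\alpha a_\alpha(p)x^\alpha$. The ring of analytic germs at $p_0$ is Noetherian. Hence, for some $M_0$, the $a_\alpha$ with $|\alpha|\le M_0$ generate an ideal containing all the others.

Let $I$ be the ideal they generate in the local ring of analytic germs at $(0,p_0)$, whose maximal ideal is $\mathfrak m$. Truncating the series shows that $g\in I+\mathfrak m^j$ for every $j$. Krull's intersection theorem gives $g\in I$. Therefore

$$
g(x,p)=\sum_{|\alpha|\le M_0}a_\alpha(p)h_\alpha(x,p)
$$

with analytic $h_\alpha$. We may assume $M\ge M_0$. For a small closed ball $U$ about $0$ and all $p$ near $p_0$,

$$
\|g\|_{C^{M+1}(U)}\le C\max_{|\alpha|\le M_0}|a_\alpha(p)|\le C_1\|g\|_{C^M(U)}.
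$$

Combine this with the interpolation inequality $\|g\|_{C^M(U)}\le(2C_1)^{-1}\|g\|_{C^{M+1}(U)}+C_2\|g\|_{L^1(U)}$. □

**Lemma 2 (Derivatives of $F$ control the score).** *For every $\zeta\in\mathbb R^d$ with $|\zeta|\le1$,*

$$
|D(G)-D(G')|\le C\max_{|\alpha|\le2K-1}|\partial^\alpha F(\zeta)|.
$$

*Proof.* Let $\phi$ be smooth on the ball of radius $\kappa_1$, and let $\theta_1,\dots,\theta_n$ lie in that ball. Then $\phi$ agrees at these points with a polynomial of degree at most $n-1$ whose coefficients are $O(\|\phi\|_{C^{n-1}})$. This is clear for $n=1$. For $n>1$, write

$$
\phi(\theta)=\phi(\theta_1)+\sum_{a=1}^d(\theta-\theta_1)_a\int_0^1\partial_a\phi(\theta_1+u(\theta-\theta_1))\,du,
$$

and apply induction to each integral at $\theta_2,\dots,\theta_n$.

Now let $\phi$ be $e^{-\theta\cdot\zeta}$ times a fixed smooth extension of $Z(\theta)/|\theta|$ from the shell. Then $D(G)-D(G')=\int\phi(\theta)e^{\theta\cdot\zeta}d\nu$. Replace $\phi$ by its interpolant at the atoms of $\nu$, and use $\int\theta^\alpha e^{\theta\cdot\zeta}d\nu=\partial^\alpha F(\zeta)$. □

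## B PROOFS

### B.1 Proof of Proposition 1

Constants in this proof depend only on $n,m,b$. After merging equal points and enlarging $b$, we may assume that the $z_i$ are distinct. Put $\eta=\varepsilon^{1/(2t)}$.

**A triangular basis.** Let $E=(z_i^\alpha)$ have one row for each point and one column for each $|\alpha|\le n-1$. Polynomials of this degree interpolate arbitrary values at $n$ distinct points, so $E$ has rank $n$.

Apply Gram–Schmidt to the rows, always taking next a row whose residual has the largest norm. After reordering the points, this gives

$$
E=L\Sigma U,\qquad\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_1\ge\dots\ge\sigma_n>0.
$$

Here $UU^*=I$, and $L$ is unit lower triangular with $|L_{ij}|\le1$. Thus $L$ and $L^{-1}$ are bounded. The all-ones vector $\mathbf1$ is a column of $E$, so $1\le\sigma_1\le C$. From $c^\top E=O(\varepsilon)$ and $L^{-1}E=\Sigma U$ we obtain

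$$
|(c^\top L)_j|\le C\varepsilon/\sigma_j,\qquad|(L^{-1}\mathbf1)_j|\le\sigma_j. \tag{4}
$$

For a function $f$ on the points, define the lower triangular matrix

$$
T^f=L^{-1}\operatorname{diag}(f(z_1),\dots,f(z_n))\,L.
$$

Every monomial $z^{(a_1)}\cdots z^{(a_n)}$ of degree $n$ agrees on the points with a polynomial of lower degree and bounded coefficients. To see this, subtract $\prod_{i=1}^n(z^{(a_i)}-z_i^{(a_i)})$, which vanishes at every point. Hence, for each linear form $\ell$ of norm one, $\operatorname{diag}(\ell(z_i))E=ES$ with $\|S\|\le C$. It follows that $T^\ell=\Sigma USU^*\Sigma^{-1}$, and so

$$
|T^\ell_{ij}|\le C\sigma_i/\sigma_j. \tag{5}
$$

**Choice of the direction.** The $t$ open intervals $(\sigma_1\eta^{2a},\sigma_1\eta^{2a-2})$, $1\le a\le t$, are disjoint and do not contain $\sigma_1$. Since $t(m+1)>n-1$, one of them contains $\sigma_j$ for at most $m$ indices $j$. Write it as $(\lambda\eta,\lambda/\eta)$, and let $J$ be the set of those indices. They are consecutive, and

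$$
\lambda\le C\eta,\qquad\varepsilon/\lambda\le\eta. \tag{6}
$$

Choose $\ell$ of norm one that is constant on $\{z_j:j\in J\}$. This is possible because it imposes at most $m-1$ linear conditions. Since $L$ is triangular and $J$ is consecutive, the block $T^\ell_{JJ}=L_{JJ}^{-1}\operatorname{diag}(\ell(z_j))_{j\in J}L_{JJ}$ is a scalar matrix.

Split the indices into $A=\{j:\sigma_j>\lambda\}$ and $B=\{i:\sigma_i\le\lambda\}$. Take $i\in B$ and $j\in A$. If both lie in $J$, then $T^\ell_{ij}=0$. Otherwise $\sigma_i/\sigma_j\le\eta$. By (5),

$$
\|T^\ell_{BA}\|\le C\eta. \tag{7}
$$

**Passing to Lipschitz functions.** Let $Q=L_{BA}L_{AA}^{-1}$. Block multiplication gives, for every $f$,

$$
L_{BB}\,T^f_{BA}\,L_{AA}^{-1}=\Big(Q_{ij}\,[f(z_i)-f(z_j)]\Big)_{i\in B,\,j\in A}. \tag{8}
$$

For $f=\ell$, the entries on the right are $O(\eta)$ by (7). Replacing $\ell$ by $f=\chi\circ\ell$ cannot increase their moduli. Applying (8) again gives $\|T^f_{BA}\|\le C\eta$. We also have $\|T^f\|\le C$ and $T^f_{AB}=0$. Finally,

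$$
\sum_ic_if(z_i)=(c^\top L)\,T^f\,(L^{-1}\mathbf1).
$$

By (4), the blocks $AA$, $BA$ and $BB$ contribute $O(\varepsilon/\lambda)$, $O(\eta)$ and $O(\lambda)$, respectively. All three are $O(\eta)$ by (6). □

### B.2 Proof of Theorem 1

**Existence of the exponent.** The functions $\|q_G-q_{G'}\|_2^2$ and $D(G)-D(G')$ are analytic near the compact semialgebraic set of weights and atoms. Hence $\omega$ is globally subanalytic on $(0,1]$. A positive globally subanalytic function of one variable is asymptotic to $c\varepsilon^\beta$ as $\varepsilon\downarrow0$, for some $c>0$ and rational $\beta$ (van den Dries, 1986).

Varying the concentration of a single component shows that $\omega(\varepsilon)\ge c\varepsilon$. The cited result therefore applies, and $\beta\le1$. Since $\omega$ is monotone and bounded, $\omega(\varepsilon)\asymp\varepsilon^\beta$ on all of $(0,1]$.

For the two upper bounds on $\omega$, suppose that $\|q_G-q_{G'}\|_2\le\varepsilon\le1$. Lemma 1 gives, for every fixed $M$,

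$$
\|F\|_{C^M(\mathbb S)}\le C\varepsilon, \tag{9}
$$

where only derivatives along the sphere are involved.

**The case $K\le d$.** The atoms of $G$ lie in an affine hyperplane $\{v\cdot\theta=a\}$, and those of $G'$ lie in $\{v'\cdot\theta=a'\}$. Here $v,v'$ are unit vectors and $|a|,|a'|\le\kappa_1$. Since $d\ge3$, some unit vector $e$ is orthogonal to both $v$ and $v'$.

For a unit vector $u\perp e$, differentiate $F(e\cos s+u\sin s)$ at $s=0$. By (9), the quantities $F(e)$, $\partial_uF(e)$ and $\partial_u^2F(e)-\partial_eF(e)$ are all $O(\varepsilon)$. Hence, for $|b|\le\kappa_1$,

$$
\int(u\cdot\theta-b)^2e^{\theta\cdot e}\,d\nu=\partial_eF(e)+O(\varepsilon).
$$

Subtract this identity for $(u,b)=(v,a)$ from the identity for $(v',a')$. The result is

$$
\int(v'\cdot\theta-a')^2\frac{e^{\theta\cdot e}}{Z(\theta)}\,dG+\int(v\cdot\theta-a)^2\frac{e^{\theta\cdot e}}{Z(\theta)}\,dG'=O(\varepsilon).
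$$

Both terms are nonnegative, so $\int(v\cdot\theta-a)^2\,d|\nu|=O(\varepsilon)$.

Now expand $e^{s(v\cdot\theta-a)}$ to first order. For $y\perp v$ and $|y|,|s|\le1$,

$$
e^{-as}F(y+sv)=F(y)+sF_1(y)+O(\varepsilon),\qquad F_1(y)=\int(v\cdot\theta-a)e^{\theta\cdot y}\,d\nu.
$$

If $|y|\le1/2$, the left side is $O(\varepsilon)$ at both points $s=\pm\sqrt{1-|y|^2}$, by (9). Thus $F(y)$ and $F_1(y)$ are $O(\varepsilon)$, and so $F=O(\varepsilon)$ on the ball of radius $1/2$. Lemma 1 on this ball bounds the derivatives of $F$ at $0$. Lemma 2 then gives $|D(G)-D(G')|\le C\varepsilon$. Therefore $\beta=1$.

**A good tangent direction, for every $K$.** Put $m=\lfloor(d-1)/2\rfloor\ge1$ and $\eta=\varepsilon^{1/(8r)}$. Fix $e\in\mathbb S$ and orthonormal vectors $u_1,\dots,u_{2m}\perp e$. The vectors $w_a=u_{2a-1}+\mathrm i\,u_{2a}$ satisfy $w_a\cdot w_{a'}=0$ for all $a,a'$.

By (9), each Taylor coefficient at $0$ of

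$$
y\mapsto F\big(\sqrt{1-y\cdot y}\;e+y\big),\qquad y\perp e,
$$

is $O(\varepsilon)$, uniformly in $e$. The same series represents this function for small complex $y$. On the complex span of the $w_a$ we have $y\cdot y=0$, so the function equals $F(e+y)$ there. With $z(\theta)=(w_a\cdot\theta)_{a\le m}$, it follows that

$$
\int z(\theta)^\alpha e^{\theta\cdot e}\,d\nu=O(\varepsilon),\qquad|\alpha|\le2K-1.
$$

Since $m+1\ge d/2$, we have $4r\ge2K/(m+1)$. Apply Proposition 1 with $t=4r$. The resulting form satisfies $\operatorname{Re}\ell(z(\theta))=v\cdot\theta$ for a real unit vector $v\perp e$. Taking $\chi$ to be a multiple of a power of the real part gives, for every fixed $j\ge0$,

$$
|\partial_v^jF(e)|=\Big|\int(v\cdot\theta)^je^{\theta\cdot e}\,d\nu\Big|\le C\eta. \tag{10}
$$

The direction $v$ depends on $e$, but the constant does not.

**Derivatives across the sphere.** A tangent line leaves the sphere at the same speed in every direction, so one good direction at each point is enough. Define functions $g_k$ on $\mathbb S$ by

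$$
F(\sqrt{1+u}\,x)=\sum_{k\ge0}g_k(x)u^k.
$$

Each $g_k$ is jointly analytic in $x$ and the mixture parameters. We show by induction on $k$ that $\|g_k\|_{C^M(\mathbb S)}\le C_{k,M}\eta$ for all $M$. The case $k=0$ is (9).

For $k\ge1$, fix $e$, take $v$ from (10), and put $x(s)=(e+sv)/\sqrt{1+s^2}$. Then

$$
F(e+sv)=\sum_{j\ge0}g_j(x(s))\,s^{2j}.
$$

The coefficient of $s^{2k}$ on the left is $O(\eta)$ by (10). On the right, it is $g_k(e)$ plus a bounded linear combination of derivatives of $g_0,\dots,g_{k-1}$ along the sphere. By induction, $|g_k(e)|\le C\eta$ for every $e$. Lemma 1 upgrades this to every $C^M$ norm, which completes the induction.

The pair $(x,u)$ gives smooth coordinates near $\mathbb S$. Hence all derivatives of $F$ of order below $2K$ are $O(\eta)$ at points of $\mathbb S$. Lemma 2 gives $|D(G)-D(G')|\le C\eta$, so $\beta\ge1/(8r)$.

**Hard pairs for $K>d$.** Put $k=r-1\ge1$, so that $K\ge kd+1$. Let $p_0,\dots,p_{2k}$ be the Lagrange basis polynomials for the nodes $0,1,\dots,2k$. For $j\ge1$,

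$$
p_j'(0)=\frac1j\prod_{i\ne0,j}\frac{i}{i-j},\qquad p_j''(0)=-2p_j'(0)\sum_{i\ne0,j}\frac1i.
$$

Both sequences alternate in sign, so each has $k$ positive and $k$ negative terms. For smooth $g$, Taylor's theorem gives

$$
\sum_{j=0}^{2k}p_j^{(h)}(0)\,g(js)=s^hg^{(h)}(0)+O(s^{2k+1}),\qquad h=1,2. \tag{11}
$$

Fix $\theta_0$ in the interior of the shell, and let $e_1,\dots,e_d$ be the standard basis. For small $s>0$, set

$$
\nu_s=\sum_{a=1}^d\sum_{j=0}^{2k}p_j''(0)\,\delta_{\theta_0+jse_a}-s^2\delta_{\theta_0}.
$$

Its positive and negative parts $\nu_s^\pm$ each have at most $kd+1$ atoms and mass of order one. By (11),

$$
\int g\,d\nu_s=s^2(\nabla^2-1)g(\theta_0)+O(s^{2k+1}). \tag{12}
$$

Let $M_\pm=\int Z\,d\nu_s^\pm$ and $G_\pm=Z\nu_s^\pm/M_\pm\in\mathcal G_K$. By (2), the leading term of (12) vanishes for $g=e^{\theta\cdot x}$ with $x\in\mathbb S$, and for $g=Z$. Hence $M_+-M_-=O(s^{2k+1})$ and

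$$
\|q_{G_+}-q_{G_-}\|_\infty=O(s^{2k+1}).
$$

For the score, regard $Z$ as a strictly increasing function of $\kappa=|\theta|$, with $Z'>0$. Then

$$
(\nabla^2-1)\frac Z\kappa=-\frac{2Z'}{\kappa^2}-\frac{(d-3)Z}{\kappa^3}<0.
$$

Equation (12) therefore gives $|D(G_+)-D(G_-)|\ge cs^2$ for small $s$. Thus $\beta\le2/(2k+1)=2/(2r-1)$. □

### B.3 Proof of Theorem 2

**Lower bound.** Every $q_G$ is at least $e^{-2\kappa_1}$, so $\mathrm{KL}(q_G\|q_{G'})\le e^{2\kappa_1}\|q_G-q_{G'}\|_2^2$. If $\|q_G-q_{G'}\|_2\le cN^{-1/2}$ with $c$ small, the laws of the two samples are within total variation $1/2$. Le Cam's two-point inequality bounds the minimax risk below by a constant times $\omega(cN^{-1/2})\asymp N^{-\beta/2}$.

**Upper bound.** Let $\mathcal H$ be the $L^2$ Sobolev space of order $d+1$ on $\mathbb S$. It embeds in $C^1$, so $x\mapsto\delta_x$ is a bounded Lipschitz map into the Hilbert space $\mathcal H^*$. Let $P$ have density $q_G$, and let $\widehat P$ be the empirical measure of the directions used in (3).

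Put $h=\log(q_{\widehat G}/q_G)$. Such log-ratios form an analytic family, and the densities are bounded below. Lemma 1 therefore gives

$$
\|h\|_{\mathcal H}\le C\|h\|_1\le C\|q_{\widehat G}-q_G\|_1.
$$

By maximality, $\int h\,d\widehat P\ge0$. Pinsker's inequality now gives

$$
\tfrac12\|q_{\widehat G}-q_G\|_1^2\le-\int h\,dP\le\int h\,d(\widehat P-P)\le C\|q_{\widehat G}-q_G\|_1\,\|\widehat P-P\|_{\mathcal H^*}.
$$

Using Lemma 1 once more and then Theorem 1, we obtain the deterministic bound

$$
|\widehat D-D(G)|\le C\|\widehat P-P\|_{\mathcal H^*}^{\beta}. \tag{13}
$$

Independence gives $\mathbb E\|\widehat P-P\|_{\mathcal H^*}^2\le C/N$. Jensen's inequality completes the proof. □

**The first row of Table 1.** Replace $\nu_s$ by $\sum_{j=0}^{2K-1}(-1)^j\binom{2K-1}{j}\delta_{\theta_0+jse_1}$, and normalize as in Appendix B.2. The two mixing measures have $K$ atoms each, and their supports are at distance $s$. Their densities differ uniformly by $O(s^{2K-1})$. Le Cam's inequality with $s=cN^{-1/(4K-2)}$ gives the stated bound.

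### B.4 Proof of Corollary 1

Let $P_N=N^{-1}\sum_w\delta_{\rho_w}$. In the expansion of $\mathbb E\|P_N-P\|_{\mathcal H^*}^2$, distinct nonadjacent words contribute zero. The expectation is therefore at most $C(\Delta+1)/N$.

Let $\bar x_w$ be the average of the occurrences of $w$. Then $\mathbb E|\bar x_w-m_w|^2\le1/n_w$ and $|\tilde x_w-\rho_w|\le2|\bar x_w-m_w|/a_0$. Since $x\mapsto\delta_x$ is Lipschitz,

$$
\mathbb E\|\widehat P-P_N\|_{\mathcal H^*}\le\frac{C}{a_0N}\sum_wn_w^{-1/2}\le\frac{C}{a_0\sqrt{n_{\rm eff}}}.
$$

Insert both estimates into (13), and use Jensen's inequality with $\beta\le1$. □

### B.5 Proof of Corollary 2

**Upper bound.** Choose a mixture $\widehat G$ in the model that minimizes the largest discrepancy from the empirical moments of degree at most $2K$. The moments of the fitted and true laws then differ by at most a random $\varepsilon$ with $\mathbb E\varepsilon\le CN^{-1/2}$. Since $V$ is bounded, it suffices to treat $\varepsilon\le1$.

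Put $m=\lfloor d/2\rfloor$ and $z(x)=(x_{2a-1}+\mathrm i\,x_{2a})_{a\le m}$. Each $z^\alpha$ is harmonic, so the mean value property gives $\mathbb E_G\,z(X)^\alpha=\int z(\mu)^\alpha dG$. Proposition 1 with $t=4r$ provides a real unit vector $v$ such that

$$
\Big|\int(v\cdot\mu)^2\,d(\widehat G-G)\Big|\le C\varepsilon^{1/(8r)}.
$$

Since $\mathbb E_G(v\cdot X)^2=\int(v\cdot\mu)^2dG+V(G)$, we obtain $|V(\widehat G)-V(G)|\le C\varepsilon^{1/(8r)}$. Take expectations.

**Lower bound.** Put $k=r'-1\ge1$, so that $K\ge k(d+1)+1$. On pairs $(\mu,\tau)$, define

$$
\nu_s=\sum_{a=1}^d\sum_{j=0}^{2k}p_j''(0)\,\delta_{(jse_a,\,3/2)}-2s\sum_{j=0}^{2k}p_j'(0)\,\delta_{(0,\,3/2+js)}.
$$

Its positive and negative parts have at most $K$ atoms each and the same mass, which is of order one. Normalize them to probability measures. Since $\int\tau\,d\nu_s=-2s^2$, their average variances differ by order $s^2$.

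The Gaussian kernel is annihilated by $\nabla_\mu^2-2\partial_\tau$. For small $s$, its parameter derivatives of order $2k+1$ are $O(e^{-|x|^2/4})$ throughout the range used. By (11), the two densities differ by at most $Cs^{2k+1}e^{-|x|^2/4}$. Each density is at least $ce^{-2|x|^2/5}$, so their $\chi^2$ divergence is $O(s^{4k+2})$. Le Cam's inequality with $s=cN^{-1/(4k+2)}$ gives the lower bound $cN^{-1/(2r'-1)}$. □
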